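\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\df}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp noise thresholds and efficient estimation for discretely sampled stochastic functional differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate the drift and diffusion parameters of a stochastic delay equation with noise level $\eps$ and memory length $\delta$, sampled with step $1/n$. Nemoto and Shimizu proved asymptotic normality when $\eps\sqrt n\to\infty$. We obtain an efficient estimator when $\eps n^\gamma\to\infty$, where $\gamma\ge1$ is the smoothness of the initial segment, and show that this condition is in general necessary. For smaller noise, the information in a point-delay equation is lost one delay interval at a time. The information of $[j\delta,1]$ can be attained for the drift if and only if $\eps n^{\gamma+j}\to\infty$, and for the diffusion coefficient if and only if $\eps n^{\gamma+j+1/4}\to\infty$. The local minimax rate for the drift is $\eps+n^{-(\gamma+\lceil1/\delta\rceil-1)}$, whatever the relation between $\eps$ and $n$.
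\end{abstract}

\section{Introduction}

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ with the usual conditions, carrying an $r$-dimensional Wiener process $W$. Let $X$ solve the $d$-dimensional stochastic functional differential equation
\begin{equation}\label{sfde}
\begin{cases}
\df X_t=b\big(X_t,H(X_{t-\cdot}),\theta^*\big)\,\df t+\eps\,\sigma\big(X_t,H(X_{t-\cdot}),\beta^*\big)\,\df W_t,& t\in[0,1],\\
X_t=\phi^\eps(t),& t\in[-\delta,0].
\end{cases}
\end{equation}
Here $\delta>0$, $H(X_{t-\cdot})=\int_{[0,\delta]}X_{t-s}\,\mu(\df s)$ for a finite measure $\mu$, and the initial segment $\phi^\eps$ is continuous and $\mathcal F_0$-measurable. We know $b$, $\sigma$, $\mu$ and $\eps$. The unknown parameter $\theta^*=(\alpha^*,\beta^*)$ lies in $\Theta=\overline\Theta_\alpha\times\overline\Theta_\beta$, where $\Theta_\alpha\subset\R^p$ and $\Theta_\beta\subset\R^q$ are open, bounded and convex.

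The data are the values of $X$ at the \emph{sampling times} $t_k=k/n$, $-\lfloor n\delta\rfloor\le k\le n$. We let $n\to\infty$ and $\eps=\eps_n\to0$, and ask how the best possible accuracy depends on the relation between the two.

For diffusions without delay, S{\o}rensen and Uchida \cite{su} obtained joint asymptotic normality at the rates $(\eps^{-1},\sqrt n)$ when $(\eps\sqrt n)^{-1}$ is bounded. Gloter and S{\o}rensen \cite{gs} allowed $\eps$ to decrease like any power of $n$, and Kawai and Uchida \cite{ku} gave stepwise estimators in that range. Guy, Lar\'edo and Vergu \cite{glv} removed every condition linking $\eps$ and $n$. For equations with memory, Kutoyants \cite{kut} estimates a delay from a continuous record, and Ren and Wu \cite{rw} study least squares estimators of the drift. The closest work is that of Nemoto and Shimizu \cite{ns}. They prove joint asymptotic normality of an Euler-type contrast estimator for \eqref{sfde} when $\eps\sqrt n\to\infty$. We know of no weaker condition for joint estimation in this model, and of no lower bound.

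One might expect the condition to be removable, as in \cite{glv}. It is not, because the drift depends on values of the initial segment between the sampling times. We determine the cost of not seeing these values. Let $\gamma\ge1$ be the smoothness of the initial segment; the assumptions of \cite{ns} correspond to $\gamma=1$.
\begin{itemize}
\item Under the assumptions of \cite{ns}, the condition $\eps\sqrt n\to\infty$ can be replaced by $\eps n\to\infty$. If $b$ depends on $\beta$, the normalization has to include the information on $\beta$ in the drift.
\item Suppose that $b$ does not depend on $\beta$. For every $\mu$, the limit law of \cite{ns} is optimal, and it is attained when $\eps n^\gamma\to\infty$. Unless an explicit orthogonality relation holds, this condition is necessary.
\item For a nondegenerate point delay there is a sequence of further thresholds, $\eps\asymp n^{-\gamma-j}$ for $\alpha$ and $\eps\asymp n^{-\gamma-j-1/4}$ for $\beta$. Crossing the $j$th removes exactly the information of $[j\delta,(j+1)\delta]$. Our estimator is efficient between the thresholds. Past the last one we find the minimax rate for $\alpha$.
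\end{itemize}

The estimator predicts each observation by solving the noiseless equation, restarted at every earlier observation. Centring by the noiseless flow is an idea of \cite{gs}, restarting is the multiple shooting device of \cite{bock}, and a preliminary least squares step appears in \cite{ku}. The main new points are that the error of this predictor gains a factor $1/n$ on each delay interval (Lemma \ref{l:res}), and an exact controllability result which shows that this gain cannot be improved (Lemma \ref{l:control}).

Section \ref{s:not} lists the notation and assumptions, and Section \ref{s:main} contains the theorems. An example is worked out in Section \ref{s:ex}. The proofs occupy Section \ref{s:proofs}.

\section{Notation and assumptions}\label{s:not}

We fix an interior point $\theta_0=(\alpha_0,\beta_0)$ of $\Theta$. To obtain locally uniform statements, we let $\theta^*$ and $\phi^\eps$ depend on $n$, with $\theta^*\to\theta_0$. Constants $C$ do not depend on $n$.

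\subsection{Notation}
\begin{enumerate}
\item[(N1)] $h=1/n$, $M=\lceil1/\delta\rceil-1$ and $K_j=\{k: j\lceil n\delta\rceil<k\le n\}$. The $k$th \emph{cell} is $[t_{k-1},t_k)$.
\item[(N2)] $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$. The H\"older norm $\|\cdot\|_{C^\gamma}$ is the sum of the supremum norms of the derivatives of order less than $\gamma$ and the $(\gamma-\lceil\gamma\rceil+1)$-H\"older constant of the last of them.
\item[(N3)] For a path $f$ put $[f]_t=(f_t,H(f_{t-\cdot}))\in\R^{2d}$. We write $b(z,\theta)$ and $\sigma(z,\beta)$ with $z=(z_1,z_2)$, and $\Xi=\sigma\sigma^\top$. From the data we form
\[
Y_k=\Big(X_{t_{k-1}},\int X_{t_{k-1}-\lfloor ns\rfloor/n}\,\mu(\df s)\Big),\qquad \Xi_k(\beta)=\Xi(Y_k,\beta).
\]
\item[(N4)] The path $x$ solves $\df x_t=b([x]_t,\theta_0)\,\df t$, with $x=\phi$ on $[-\delta,0]$ and $\phi$ as in (A3). For $c\in\R^q$,
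\begin{gather*}
\dot b_t=\partial_\theta b([x]_t,\theta_0),\qquad A_t=\partial_{z_2}b([x]_t,\theta_0),\\
\Sigma_t=\Xi([x]_t,\beta_0),\qquad \dot\Sigma_t[c]=\textstyle\sum_i c_i\,\partial_{\beta_i}\Xi([x]_t,\beta_0).
\end{gather*}
\item[(N5)] The symmetric information matrices of the interval $[j\delta,1]$ are given by
\[
\mathcal I_j=\int_{j\delta\wedge1}^1\dot b_t^\top\Sigma_t^{-1}\dot b_t\,\df t,\qquad
c^\top I_{\sigma,j}\,c=\frac12\int_{j\delta\wedge1}^1\tr\big[(\Sigma_t^{-1}\dot\Sigma_t[c])^2\big]\,\df t .
\]
The upper left $p\times p$ block of $\mathcal I_j$ is $I_{b,j}$. Also $\mathcal R_n=\diag(\eps^{-1}\Id_p,\sqrt n\,\Id_q)$.
\item[(N6)] Given $y=(y_0,\dots,y_n)$ and a bounded Borel function $\varphi$, the \emph{restarted solution} $Z=Z(y,\varphi,\theta)$ is defined by $Z=\varphi$ on $[-\delta,0)$ and
\[
Z_t=y_{k-1}+\int_{t_{k-1}}^t b([Z]_s,\theta)\,\df s,\qquad t\in[t_{k-1},t_k),\quad 1\le k\le n .
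\]
Its left limit $\Phi_k(y,\varphi,\theta)=Z_{t_k-}$ depends on $y$ only through $y_0,\dots,y_{k-1}$. A path written in place of $y$ stands for its values at $t_0,\dots,t_n$.
\end{enumerate}

\subsection{Assumptions}
Let $0\le l\le m\le M$ be integers.
\begin{enumerate}
\item[(A1)] The functions $b$ and $\sigma$ are Lipschitz in $z$, uniformly in $\theta$. Their derivatives $\partial_z^i\partial_\theta^j$ with $i\le1$, $j\le3$ exist and are continuous on $\R^{2d}\times\Theta$.
\item[(A2)] $\Xi(z,\beta)$ is positive definite for all $z$ and $\beta$.
\item[(A3)] There is a deterministic Lipschitz function $\phi$ such that
\[
\big\|\sup_t|\phi^\eps(t)-\phi(t)|\big\|_2\le C(\eps+h),\qquad
\|\phi^\eps(t)-\phi^\eps(s)\|_2\le C\big(|t-s|+\eps|t-s|^{1/2}\big).
\]
\item[(A4)] We have a reconstruction $\widehat\phi$ of $\phi^\eps$, computed from the observations in $[-\delta,0]$, with $\sup|\widehat\phi|\le C(1+\sup|\phi^\eps|)$ and
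\[
\sup_t\|\widehat\phi(t)-\phi^\eps(t)\|_2\le C(h^\gamma+\eps\sqrt h)
\]
for some $\gamma\in[1,\infty]$. Here $h^\infty=0$.
\item[(A5)] $I_{b,m}$ and $I_{\sigma,l}$ are positive definite. If $b([x]_t,(\alpha,\beta_0))=b([x]_t,\theta_0)$ on $[m\delta,1]$, then $\alpha=\alpha_0$. If $\Xi([x]_t,\beta)=\Sigma_t$ on $[l\delta,1]$, then $\beta=\beta_0$.
\item[(A6)] One of the following holds.
\begin{enumerate}
\item[(a)] $\eps n\to\infty$ and $m=l=0$. In this case we put $\Pi=\Id$.
\item[(b)] There is an orthogonal projection $\Pi$ of $\R^{p+q}$ with $\partial_\theta b\equiv(\partial_\theta b)\Pi$. The matrix $\mathcal I_m$ is positive definite on the range of $\Pi$. If $b([x]_t,\theta)=b([x]_t,\theta_0)$ on $[m\delta,1]$, then $\Pi\theta=\Pi\theta_0$.
\end{enumerate}
\end{enumerate}
The last assumption is needed only for some of the lower bounds.
\begin{enumerate}
\item[(A7)] $\mu$ is the unit mass at $\delta$, and $A_t$ is invertible for every $t\in[0,1]$.
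\end{enumerate}

\begin{remark}\label{r:ass}
By (A1) and Picard iteration, $X$ and $Z$ exist and are unique. The assumptions of \cite{ns} imply (A1)--(A5) with $m=l=0$, $\gamma=1$ and $\widehat\phi(t)=X_{\lceil nt\rceil/n}$. If $b$ does not depend on $\beta$, then (A6)(b) follows from (A5), with $\Pi\theta=(\alpha,0)$.

Suppose that $\phi^\eps=\varphi+\eps\upsilon$, where $\|\varphi\|_{C^\gamma}\le C$ and $\|\upsilon(t)-\upsilon(s)\|_2\le C|t-s|^{1/2}$. Then (A4) holds for Lagrange interpolation at the $\lceil\gamma\rceil$ sampling times in $[-\delta,0]$ nearest to $t$, because the weights are bounded and reproduce polynomials of degree less than $\gamma$. If $\varphi$ is known, we interpolate $\phi^\eps-\varphi$ instead and obtain $\gamma=\infty$.
\end{remark}

\section{Main theorems}\label{s:main}

Our contrast is built from the normalized residuals
\[
\rho_k(\theta)=\frac{X_{t_k}-\Phi_k(X,\widehat\phi,\theta)}{\eps\sqrt h}
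\]
and the functions $U_k(\beta,\rho)=\log\det\Xi_k(\beta)+\rho^\top\Xi_k(\beta)^{-1}\rho$.

\begin{defi}
Let $\widetilde\theta$ minimize $\sum_{k\in K_m}|\rho_k(\theta)|^2$ over $\Theta$, and let $\check\beta$ minimize $\sum_{k\in K_l}U_k(\beta,\rho_k(\widetilde\theta))$ over $\overline\Theta_\beta$. The joint estimator $\widehat\theta$ minimizes, over $\theta=(\alpha,\beta)\in\Theta$,
\[
U(\theta)=\sum_{k\in K_m}U_k\big(\beta,\rho_k(\theta)\big)+\sum_{k\in K_l\setminus K_m}U_k\big(\beta,\rho_k(\widetilde\theta)\big).
\]
All minimizers are chosen measurably.
\end{defi}

We start with consistency. Its rate requires no relation between $\eps$ and $n$.

\begin{theo}\label{t:rate}
Assume {\upshape(A1)--(A5)} and {\upshape(A6)(b)}.
\begin{enumerate}
\item[\upshape(i)] $\Pi(\widetilde\theta-\theta^*)=O_P(\eps+n^{-\gamma-m})$.
\item[\upshape(ii)] If $\eps n^{\gamma+l+1/4}\to\infty$, then $\sqrt n(\check\beta-\beta^*)\xrightarrow{d}N(0,I_{\sigma,l}^{-1})$.
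\end{enumerate}
\end{theo}

For the joint limit law put $J=\eps^{-2}\mathcal I_m+n\diag(0,I_{\sigma,l})$. This matrix is positive definite by (A5).

\begin{theo}\label{t:an}
Assume {\upshape(A1)--(A6)} and
\begin{equation}\label{bal}
\eps n^{\gamma+m}\to\infty,\qquad \eps n^{\gamma+l+1/4}\to\infty .
\end{equation}
If $J^{1/2}(\theta^*-\theta_0)$ is bounded, for instance if $\theta^*=\theta_0$, then
\[
J^{1/2}(\widehat\theta-\theta^*)\xrightarrow{d}N(0,\Id).
\]
In particular, if $b$ does not depend on $\beta$, or if $\eps\sqrt n\to\infty$, then
\begin{equation}\label{clt}
\mathcal R_n(\widehat\theta-\theta^*)\xrightarrow{d}N\big(0,\diag(I_{b,m},I_{\sigma,l})^{-1}\big).
\end{equation}
Under {\upshape(A6)(a)} these conclusions also hold when $\Phi_k(X,\widehat\phi,\theta)$ is replaced by $X_{t_{k-1}}+h\,b(Y_k,\theta)$.
\end{theo}

The last replacement gives the estimator of \cite{ns}, so Theorem \ref{t:an} contains \cite[Theorem 2]{ns}. For $\gamma=\infty$, condition \eqref{bal} is void.

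We turn to optimality. In Theorems \ref{t:sharp} and \ref{t:lam} we assume (A1) and (A2), that $b$ does not depend on $\beta$, and that $\|\phi\|_{C^\gamma}<\infty$ with $1\le\gamma<\infty$. For $\varrho>0$ let
\[
\Psi_n(\varrho)=\big\{\psi:[-\delta,0]\to\R^d\ :\ \|\psi\|_{C^\gamma}\le\varrho,\ \psi=0\text{ at the sampling times}\big\}.
\]
Let $P_{\theta,\psi}$ be the law of $(X_{t_1},\dots,X_{t_n})$ for the parameter $\theta$ and the initial segment $\phi+\psi$. These segments satisfy (A3) and (A4) with uniform constants. For $u=(a,c)\in\R^p\times\R^q$ put $\theta_u=(\alpha_u,\beta_u)=\theta_0+\mathcal R_n^{-1}u$.

\begin{defi}
A positive definite matrix $I$ is \emph{attainable for $\alpha$} if there are $\varrho>0$ and estimators $T_n$ such that $\eps^{-1}(T_n-\alpha_u)\xrightarrow{d}N(0,I^{-1})$ under $P_{\theta_u,\psi_n}$, for every $u$ and all $\psi_n\in\Psi_n(\varrho)$. Attainability for $\beta$ is defined in the same way with $\sqrt n(T_n-\beta_u)$.
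\end{defi}

\begin{theo}\label{t:sharp}
Let $0\le j\le M$, and assume {\upshape(A5)} with $m=l=j$.
\begin{enumerate}
\item[\upshape(i)] Let $j=0$ and let $\mu$ be arbitrary. Suppose that some smooth $g:\R\to\R^d$ with compact support in $(-\delta,0)$ satisfies
\begin{equation}\label{nonorth}
\int_0^1\dot b_t^\top\Sigma_t^{-1}A_tH(g_{t-\cdot})\,\df t\ne0 .
\end{equation}
Then $I_{b,0}$ is attainable for $\alpha$ if and only if $\eps n^\gamma\to\infty$.
\item[\upshape(ii)] Assume {\upshape(A7)} and $I_{b,j}\ne I_{b,j+1}$. Then $I_{b,j}$ is attainable for $\alpha$ if and only if $\eps n^{\gamma+j}\to\infty$.
\item[\upshape(iii)] Assume {\upshape(A7)} and $I_{\sigma,j}\ne I_{\sigma,j+1}$. Then $I_{\sigma,j}$ is attainable for $\beta$ if and only if $\eps n^{\gamma+j+1/4}\to\infty$.
\end{enumerate}
\end{theo}

The last theorem describes what happens between the thresholds and beyond them. A \emph{loss} is a bounded continuous function $\ell\ge0$ whose sublevel sets are convex and symmetric about $0$.

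\begin{theo}\label{t:lam}
Let $\varrho>0$. In each part, $T_n$ is an arbitrary sequence of estimators.
\begin{enumerate}
\item[\upshape(i)] Assume {\upshape(A5)}. If $m\ge1$, assume {\upshape(A7)} and $\eps n^{\gamma+m-1}\to0$. If $l\ge1$, assume also $\eps n^{\gamma+l-3/4}\to0$. Then, for every loss $\ell$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|u|\le R,\ \psi\in\Psi_n(\varrho)}E_{\theta_u,\psi}\,\ell\big(\mathcal R_n(T_n-\theta_u)\big)\ge\int\ell\,\df N\big(0,\diag(I_{b,m},I_{\sigma,l})^{-1}\big).
\]
If \eqref{bal} holds, then $\widehat\theta$ gives equality.
\item[\upshape(ii)] Assume {\upshape(A7)} and put $s_n=\eps+n^{-\gamma-M}$. There is $c_0>0$, not depending on $T_n$, such that
\[
\liminf_{n\to\infty}\sup_{|\alpha-\alpha_0|\le s_n,\ \psi\in\Psi_n(\varrho)}P_{(\alpha,\beta_0),\psi}\big(|T_n-\alpha|\ge c_0s_n\big)\ge c_0 .
\]
\item[\upshape(iii)] Assume {\upshape(A7)} and $\eps n^{\gamma+M+1/4}\to0$. Then, for every $R>0$,
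\[
\liminf_{n\to\infty}\sup_{|u|\le 2R,\ \psi\in\Psi_n(\varrho)}P_{\theta_u,\psi}\big(\sqrt n|T_n-\beta_u|\ge R\big)\ge\tfrac12 .
\]
\end{enumerate}
\end{theo}

If (A5) holds with $m=M$, Theorems \ref{t:rate}(i) and \ref{t:lam}(ii) show that $\eps+n^{-\gamma-M}$ is the local minimax rate for $\alpha$.

\begin{remark}
The upper bounds hold for every $\mu$. Apart from the first threshold for $\alpha$, sharpness is proved only under (A7), and a smooth delay measure may allow weaker conditions. We do not determine the minimax constant exactly at a threshold, or the rate for $\beta$ in the range of Theorem \ref{t:lam}(iii). The efficient choice of $m$ and $l$ uses $\gamma$.
\end{remark}

\section{Example}\label{s:ex}

Consider the scalar equation
\[
\df X_t=\alpha X_{t-1/2}\,\df t+\eps\beta\,\df W_t,\qquad\overline\Theta_\beta\subset(0,\infty),
\]
near $\theta_0=(2,1)$ and $\phi\equiv1$. The initial segment is only known to be Lipschitz, so $\gamma=1$. Here $M=1$, $A_t=2$, and $x_t=1+2t$ on $[0,1/2]$. Hence
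\[
I_{b,1}=\int_0^{1/2}(1+2t)^2\,\df t=\frac76,\qquad I_{b,0}=\frac12+\frac76=\frac53,\qquad I_{\sigma,1}=1,\qquad I_{\sigma,0}=2 .
\]
For $\eps=n^{-s}$ the theorems give the following optimal asymptotic variances and rates. The theorem of \cite{ns} applies for $s<1/2$.
\begin{center}
\begin{tabular}{ccc}
\hline
range of $s$&$\alpha$&$\beta$\\ \hline
$0<s<1$&$3\eps^2/5$&$1/(2n)$\\
$1<s<5/4$&$6\eps^2/7$&$1/(2n)$\\
$5/4<s<2$&$6\eps^2/7$&$1/n$\\
$2<s<9/4$&error of order $n^{-2}$&$1/n$\\
$9/4<s$&error of order $n^{-2}$&rate $\sqrt n$ impossible\\ \hline
\end{tabular}
\end{center}
If $X_{t-1/2}$ is replaced by $H(X_{t-\cdot})$ for any $\mu$ with $\mu((0,\delta])>0$, then $x$ is positive and \eqref{nonorth} holds for a suitable $g\ge0$. The threshold $s=1$ is therefore sharp for all these delay measures.

\section{Proofs}\label{s:proofs}

We begin with a localization. Replace $b(z,\theta)$ and $\sigma(z,\beta)$ by $b(\pi(z),\theta)$ and $\sigma(\pi(z),\beta)$, where $\pi$ is smooth, compactly supported, and equal to the identity on a large ball. The new coefficients and their derivatives in (A1) are bounded, and $\Xi$ is uniformly positive definite. For them, (A3) and the inequalities of Doob and Gronwall give
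\begin{equation}\label{basic}
\begin{gathered}
\|X_t-X_s\|_2\le C\big(|t-s|+\eps|t-s|^{1/2}\big),\\
\big\|\sup_t|X_t-x_t|\big\|_2\le C\big(\eps+h+|\Pi(\theta^*-\theta_0)|\big).
\end{gathered}
\end{equation}
Moreover $|Z_t-X_{t_{k-1}}|\le Ch$ on the $k$th cell, for every $\theta$. So, with probability tending to one, all arguments of the coefficients stay in the ball, and neither the data nor the estimators are changed. We work with the new coefficients from now on. When $b$ does not depend on $\beta$ we may always take $\Pi\theta=(\alpha,0)$.

Put
\[
\zeta=h+\eps\sqrt h,\qquad \tau_j=\eps^{-1}h^{\gamma+j+1/2},\qquad \xi_k=h^{-1/2}\sigma(Y_k,\beta^*)(W_{t_k}-W_{t_{k-1}}).
\]
Then $n\zeta^2\to0$, and \eqref{bal} says that $n\tau_m^2\to0$ and $\sqrt n\,\tau_l^2\to0$. Given $\mathcal F_{t_{k-1}}$, the vector $\xi_k$ is $N(0,\Xi_k(\beta^*))$. By \eqref{basic}, for $t\in[t_{k-1},t_k]$,
\begin{equation}\label{Yk}
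\|[X]_t-Y_k\|_2\le C\zeta,\qquad \|Y_k-[x]_t\|_2\le C\big(\eps+h+|\Pi(\theta^*-\theta_0)|\big).
\end{equation}
We use the martingale central limit theorem in the following form \cite[Chapter 3]{hh}. The row sums of a martingale difference array converge to $N(0,V)$ if the conditional covariances sum to $V+o_P(1)$, with $V$ constant, and the conditional fourth moments sum to $o_P(1)$.

The first three lemmas serve the upper bounds.

\begin{lemm}\label{l:res}
Assume {\upshape(A1)--(A4)}, and let $Z=Z(X,\widehat\phi,\theta^*)$. For $j\le M$, $k\in K_j$ and $t$ in the $k$th cell,
\begin{equation}\label{forget}
\|[X]_t-[Z]_t\|_2\le C(h^{\gamma+j}+\eps\sqrt h).
\end{equation}
Furthermore $\rho_k(\theta^*)=\xi_k+e_k+e_k'$, where $e_k$ is $\mathcal F_{t_{k-1}}$-measurable, $\|e_k\|_2\le C(\tau_j+h)$ for $k\in K_j$, and $\|e_k'\|_2\le C\zeta$.
\end{lemm}

\begin{proof}
Let $\mathcal E(s)=\sup_{s\le t<1}\|X_t-Z_t\|_2$, which is finite. The paths $X$ and $Z$ agree at the left end of every cell. Hence, for each sampling time $s\in[0,1)$,
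\[
\mathcal E(s)\le Ch\,\mathcal E(s-\delta)+C\eps\sqrt h .
\]
Taking $s=0$ and using (A4), we get $\mathcal E(-\delta)\le C(h^\gamma+\eps\sqrt h)$ for large $n$. The sampling times $s_j=j\lceil n\delta\rceil h$ satisfy $s_{j+1}-\delta\ge s_j$. Therefore
\[
\mathcal E(s_{j+1}-\delta)\le\mathcal E(s_j)\le Ch\,\mathcal E(s_j-\delta)+C\eps\sqrt h ,
\]
and by induction $\mathcal E(s_j-\delta)\le C(h^{\gamma+j}+\eps\sqrt h)$. This proves \eqref{forget}, since $t_{k-1}\ge s_j$ for $k\in K_j$.

Fix $k$. Let $\overline X$ equal $X$ up to $t_{k-1}$ and solve the noiseless equation with parameter $\theta^*$ afterwards. Then $\|X_t-\overline X_t\|_2\le C\eps\sqrt h$ for $t\le t_k$. The variable
\[
e_k=\frac1{\eps\sqrt h}\int_{t_{k-1}}^{t_k}\big\{b([\overline X]_t,\theta^*)-b([Z]_t,\theta^*)\big\}\,\df t
\]
is $\mathcal F_{t_{k-1}}$-measurable, and \eqref{forget} gives its bound. What remains is
\[
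e_k'=\frac1{\eps\sqrt h}\int_{t_{k-1}}^{t_k}\big\{b([X]_t,\theta^*)-b([\overline X]_t,\theta^*)\big\}\,\df t
+\frac1{\sqrt h}\int_{t_{k-1}}^{t_k}\big\{\sigma([X]_t,\beta^*)-\sigma(Y_k,\beta^*)\big\}\,\df W_t .
\]
Its two terms have norms at most $Ch$ and $C\zeta$.
\end{proof}

For $\theta=(\alpha,\beta)$ write
\[
\Delta=\theta-\theta^*,\qquad D_k(\theta)=\rho_k(\theta^*)-\rho_k(\theta),\qquad \|D(\theta)\|^2=\sum_{k\in K_m}|D_k(\theta)|^2 .
\]
The symbols $O_P(1)$ and $o_P(1)$ are uniform in $\theta$. Derivatives of $b$ along $\ker\Pi$ vanish, so the increments of $b$ and $\partial_\theta b$ between $\theta$ and $\theta'$ are at most $C|\Pi(\theta-\theta')|$.

\begin{lemm}\label{l:theta}
Assume {\upshape(A1)--(A6)}.
\begin{enumerate}
\item[\upshape(i)] There are variables $\zeta_k$, not depending on $\theta$, with $\|\zeta_k\|_2\le C\zeta$ and
\[
\big|\eps\sqrt n\,D_k(\theta)-\{b(Y_k,\theta)-b(Y_k,\theta^*)\}\big|\le\zeta_k|\Pi\Delta| .
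\]
\item[\upshape(ii)] Let $K\subset\{1,\dots,n\}$ be deterministic. Let $\Gamma(z,\beta)$ be a matrix function which, with its first two $\beta$-derivatives, is continuous and bounded uniformly in $n$. Put
\[
\mathcal M(\theta',\beta)=\sqrt h\sum_{k\in K}\xi_k^\top\Gamma(Y_k,\beta)\,\partial_\theta b(Y_k,\theta').
\]
Then $\mathcal M(\theta^*,\beta^*)=O_P(1)$ and
\[
\eps\sum_{k\in K}\xi_k^\top\Gamma(Y_k,\beta)D_k(\theta)=\mathcal M(\theta^*,\beta^*)\Pi\Delta+O_P(1)\,|\Pi\Delta|\big(\sqrt n\,\zeta+|\Pi\Delta|+|\beta-\beta^*|\big).
\]
In particular, the left side is $O_P(1)|\Pi\Delta|$.
\item[\upshape(iii)] With probability tending to one, the following holds for all $\theta$. In case {\upshape(a)}, $|\Delta|\le C(\eps\|D(\theta)\|+|\beta-\beta^*|)$. In case {\upshape(b)}, $|\Pi\Delta|\le C\eps\|D(\theta)\|$.
\end{enumerate}
\end{lemm}

\begin{proof}
(i) Let $Z^\theta=Z(X,\widehat\phi,\theta)$. Because of the restarts, $\sup|Z^\theta-Z|\le Ch(\sup|Z^\theta-Z|+|\Pi\Delta|)$, so $\sup|Z^\theta-Z|\le Ch|\Pi\Delta|$. We have
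\[
\eps\sqrt n\,D_k(\theta)=n\int_{t_{k-1}}^{t_k}\big\{b([Z^\theta]_t,\theta)-b([Z]_t,\theta^*)\big\}\,\df t,
\]
and $z\mapsto b(z,\theta)-b(z,\theta^*)$ has Lipschitz constant at most $C|\Pi\Delta|$. So we may take $\zeta_k=Ch+Cn\int_{t_{k-1}}^{t_k}|[Z]_t-Y_k|\,\df t$. Its norm is bounded by \eqref{Yk} and \eqref{forget}.

(ii) By Burkholder's inequality, $\mathcal M$ and its derivatives of order at most two have moments of every order, bounded uniformly in $n$ and in the argument. The embedding $W^{2,s}\subset C^1$ on a bounded convex domain, with $s>p+2q$, gives $\sup(|\mathcal M|+|\nabla\mathcal M|)=O_P(1)$. By (i), the left side of the claim differs from
\[
\int_0^1\mathcal M(\theta^*+s\Delta,\beta)\,\df s\;\Pi\Delta
\]
by at most $C|\Pi\Delta|\sqrt h\sum_k|\xi_k|\zeta_k=O_P(1)\sqrt n\,\zeta|\Pi\Delta|$. The derivative of $\mathcal M$ in $\theta'$ vanishes along $\ker\Pi$, and the claim follows from the mean value theorem.

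(iii) Let $B(\theta)$ be the $L^2[m\delta,1]$ norm of $t\mapsto b([x]_t,\theta)-b([x]_t,\theta^*)$. By (i) and \eqref{Yk}, $\eps\|D(\theta)\|=B(\theta)+o_P(1)|\Pi\Delta|$. It is thus enough to prove the inequalities for large $n$ with $B(\theta)$ in place of $\eps\|D(\theta)\|$.

Suppose that the inequality fails in case (b). Then $B(\theta_n)/|\Pi\Delta_n|\to0$ along a subsequence, and we may assume that $\theta_n$ and $\Pi\Delta_n/|\Pi\Delta_n|$ converge. By identifiability, $\Pi\theta_n\to\Pi\theta_0$. By Taylor's formula, the limit of $\Pi\Delta_n/|\Pi\Delta_n|$ is then a unit vector in the range of $\Pi$ which $\dot b_t$ annihilates on $[m\delta,1]$. This contradicts (A6)(b).

In case (a), failure gives $(B(\theta_n)+|\beta_n-\beta^*|)/|\Delta_n|\to0$. Then $\beta_n\to\beta_0$, and $\alpha_n\to\alpha_0$ by (A5). A limit point of $\Delta_n/|\Delta_n|$ has the form $(a,0)$ with $a^\top I_{b,m}a=0$, which contradicts (A5).
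\end{proof}

\begin{lemm}\label{l:vol}
Assume {\upshape(A1)--(A6)} and $\sqrt n\,\tau_l^2\to0$. Let $\overline\theta$ be a random element of $\Theta$ with $\Pi(\overline\theta-\theta^*)=O_P(\eps+h^{\gamma+l})$. Let $\overline\rho_k=\rho_k(\overline\theta)$ on a deterministic subset of $K_l$, and $\overline\rho_k=\rho_k(\theta^*)$ on the rest of $K_l$. Put $V(\beta)=\sum_{k\in K_l}U_k(\beta,\overline\rho_k)$ and
\[
S_\sigma=-\frac{\sqrt h}2\sum_{k\in K_l}\partial_\beta U_k(\beta^*,\xi_k).
\]
Then $S_\sigma\xrightarrow{d}N(0,I_{\sigma,l})$. With $c=\sqrt n(\beta-\beta^*)$ we have, with probability tending to one,
\begin{equation}\label{Vglob}
V(\beta)-V(\beta^*)\ge C^{-1}|c|^2-O_P(1)|c|\qquad\text{for all }\beta .
\end{equation}
Uniformly for bounded $c$,
\begin{equation}\label{Vloc}
V(\beta)-V(\beta^*)=c^\top I_{\sigma,l}\,c-2c^\top S_\sigma+o_P(1).
\end{equation}
\end{lemm}

\begin{proof}
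The summands of $S_\sigma$ are conditionally centred Gaussian quadratic forms. Their conditional covariances sum to $I_{\sigma,l}+o_P(1)$ by \eqref{Yk}, and their fourth moments are $O(h^2)$. This gives the limit law.

Note that $\eps^{-1}\sqrt h\,|\Pi(\overline\theta-\theta^*)|=O_P(\sqrt h+\tau_l)$. Lemmas \ref{l:res} and \ref{l:theta}(i) yield
\begin{equation}\label{sq}
\sqrt h\sum_{k\in K_l}|\overline\rho_k-\xi_k|^2=O_P\big(\sqrt n(\tau_l^2+h)\big)=o_P(1).
\end{equation}
Let $\Gamma_k=\partial_{\beta_i}(\Xi_k^{-1})(\beta^*)$. Then
\[
\sqrt h\sum_{k\in K_l}\xi_k^\top\Gamma_k(\overline\rho_k-\xi_k)=o_P(1).
\]
Indeed, the terms with $e_k$ form a martingale of norm $O(\tau_l+h)$. Those with $e_k'$ contribute $O_P(\sqrt n\,\zeta)$ by the Cauchy--Schwarz inequality. Those with $D_k(\overline\theta)$ contribute $O_P(\sqrt h+\tau_l)$ by Lemma \ref{l:theta}(ii). Together with \eqref{sq}, this shows that $\sqrt h\,\partial_\beta V(\beta^*)=-2S_\sigma+o_P(1)$.

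Next, $hV$ and its first two derivatives converge in probability to the function
\[
\beta\mapsto\int_{l\delta}^1\big\{\log\det\Xi([x]_t,\beta)+\tr\big(\Xi([x]_t,\beta)^{-1}\Sigma_t\big)\big\}\,\df t
\]
and its derivatives. For fixed $\beta$ this follows from \eqref{sq}, \eqref{Yk} and the martingale law of large numbers. The convergence is uniform because the derivatives of $hV$ up to order three are $O_P(1)$. By (A5) the limit has its unique minimum at $\beta_0$, and its Hessian there is $2I_{\sigma,l}$. Taylor's formula now gives \eqref{Vloc}, and also \eqref{Vglob} on a small ball around $\beta_0$. Outside this ball, $V(\beta)-V(\beta^*)\ge n/C$ with probability tending to one.
\end{proof}

The next four lemmas serve the lower bounds, and we adopt the setting of Theorems \ref{t:sharp} and \ref{t:lam}. We write $\dot b_ta$ for $\dot b_t(a,0)$. Let $d_H^2(P,Q)=1-\int\sqrt{\df P\,\df Q}$. The metric $d_H$ is weakly lower semicontinuous, its square is jointly convex, and $\|P-Q\|\le\sqrt2\,d_H(P,Q)$. If the eigenvalues of $S_1$ and $S_2$ lie in a fixed compact subset of $(0,\infty)$, then for all $s>0$
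\begin{equation}\label{gauss}
d_H^2\big(N(y_1,sS_1),N(y_2,sS_2)\big)\le C\big(s^{-1}|y_1-y_2|^2+|S_1-S_2|^2\big).
\end{equation}
The following is a discrete form of a classical criterion \cite[Chapter V]{js}.

\begin{lemm}\label{l:chain}
Let $P$ and $Q$ be laws of $(y_1,\dots,y_n)$. Let $\mathcal H_k$ be the squared Hellinger distance between their conditional laws of $y_k$ given $y_1,\dots,y_{k-1}$. If $\sum_k\mathcal H_k\to0$ in $P$-probability, then $\|P-Q\|\to0$.
\end{lemm}

\begin{proof}
Let $L_k$ be the square root of the likelihood ratio of $Q$ to $P$ for $(y_1,\dots,y_k)$. Under $P$, the conditional mean of $L_k$ is $L_{k-1}(1-\mathcal H_k)$, and $L_k^2$ is a supermartingale. So $P(\max_kL_k>s)\le s^{-2}$ and $E\max_kL_k\le2$. For $\eta>0$ let $\tau$ be the largest $k\le n$ with $\sum_{i\le k}\mathcal H_i\le\eta$. This is a stopping time, because $\mathcal H$ is predictable. We have $1-EL_\tau=E\sum_{k\le\tau}L_{k-1}\mathcal H_k\le2\eta$ and $EL_n\ge EL_\tau-P(\tau<n)^{1/2}$. Hence
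\[
d_H^2(P,Q)=1-EL_n\le2\eta+P\Big(\sum_k\mathcal H_k>\eta\Big)^{1/2}.\qedhere
\]
\end{proof}

For deterministic vectors $v_k$ and a symmetric matrix function $G$, let $Q[v,G]$ be the law of the autoregression with $y_0=\phi(0)$ and conditional laws
\[
y_k\sim N\Big(\Phi_k(y,\phi,\theta_0)+v_k,\ \eps^2h\big\{\Xi_k(\beta_0)+\sqrt h\,G(t_k)\big\}\Big).
\]
Here $\Xi_k$ is computed from $y$ and the sampled values of $\phi$. If $v_k=\eps hf(t_k)$, we write $Q_{f,G}$.

A comparison of a small-noise diffusion with its Euler scheme is made in \cite{mar}. In the next proof we apply the coefficient freezing of Fournier and Printems \cite{fp} on every dyadic scale.

\begin{lemm}\label{l:gauss}
{\upshape(i)} Let $\alpha^*\to\alpha_0$, $\beta^*=\beta_0+\sqrt h\,c$ with $c$ fixed, and $\psi=\psi_n\in\Psi_n(\varrho)$. Define the \emph{defects}
\[
v_k=\Phi_k(x,\phi+\psi,\theta^*)-x_{t_k}.
\]
Suppose that $\max_j|\sum_{k\le j}v_k|=O(\eps)$, and that $\sum_k|v_k-\overline v_k|^2=o(\eps^2h)$ for some deterministic $\overline v_k$. Then
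\[
\big\|P_{\theta^*,\psi}-Q[\overline v,\dot\Sigma[c]]\big\|\to0 .
\]
{\upshape(ii)} Let $l\ge0$ and $G_0=\lambda\one_{(0,l\delta]}\Id$, where $0\le\lambda=\lambda_n\le\log n$. Let $f$ and $G$ be bounded, piecewise continuous, and zero on $(0,l\delta]$. Under $Q_{0,G_0}$,
\[
\log\frac{\df Q_{f,G_0+G}}{\df Q_{0,G_0}}=\Lambda_n(f,G)-\frac12\mathcal V(f,G)+o_P(1),\qquad \Lambda_n(f,G)\xrightarrow{d}N\big(0,\mathcal V(f,G)\big),
\]
where $\Lambda_n$ is linear in $(f,G)$ and
\[
\mathcal V(f,G)=\int_0^1\Big\{f(t)^\top\Sigma_t^{-1}f(t)+\tfrac12\tr\big[(\Sigma_t^{-1}G(t))^2\big]\Big\}\,\df t .
\]
\end{lemm}

\begin{proof}
(i) \emph{Step 1: each transition is nearly Gaussian.} Let $Z=Z(X,\phi+\psi,\theta^*)$, $\widetilde b_t=b([X]_t,\theta^*)-b([Z]_t,\theta^*)$ and $\sigma_t=\sigma([X]_t,\beta^*)$. Since $Z$ uses the exact initial segment, \eqref{forget} holds with $\gamma=\infty$, and $\|\widetilde b_t\|_2\le C\eps\sqrt h$. Fix $k$, let $s_j=t_k-2^{-j}h$, and put
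\[
F_j=\int_{t_{k-1}}^{s_j}\big(\widetilde b_t\,\df t+\eps\sigma_t\,\df W_t\big)+\eps\sigma_{s_j}(W_{t_k}-W_{s_j}),\qquad j\ge0 .
\]
Then $F_j\to F=X_{t_k}-Z_{t_k-}$ almost surely. Given $\mathcal F_{s_{j+1}}$, both $F_j$ and $F_{j+1}$ are Gaussian. Their covariances are $\eps^22^{-j-1}h$ times $\sigma_{s_j}\sigma_{s_j}^\top$ and $\sigma_{s_{j+1}}\sigma_{s_{j+1}}^\top$, and their means differ by
\[
\int_{s_j}^{s_{j+1}}\big(\widetilde b_t\,\df t+\eps(\sigma_t-\sigma_{s_j})\,\df W_t\big).
\]
By \eqref{basic}, $\|\sigma_t-\sigma_{s_j}\|_2\le C2^{-j/2}\zeta$ on $[s_j,t_k]$. Let $\mathcal L$ denote conditional law given $X_{t_1},\dots,X_{t_{k-1}}$. Convexity and \eqref{gauss} give
\[
\big\|d_H(\mathcal L(F_j),\mathcal L(F_{j+1}))\big\|_2\le C2^{-j/2}\zeta .
\]
In the same way, by \eqref{Yk}, the distance from $\mathcal L(F_0)$ to $N(0,\eps^2h\,\Xi_k(\beta^*))$ has norm at most $C\zeta$. Summing over $j$ and using lower semicontinuity, we obtain
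\begin{equation}\label{onestep}
E\,d_H^2\Big(\mathcal L(X_{t_k}),\,N\big(\Phi_k(X,\phi+\psi,\theta^*),\eps^2h\,\Xi_k(\beta^*)\big)\Big)\le C\zeta^2 .
\end{equation}

\emph{Step 2: the data stay within $O_P(\eps)$ of $x$.} Let $\mathsf d_k=\max_{0\le i\le k}|X_{t_i}-x_{t_i}|$. Put
\[
\mathcal D=Z(X,\phi+\psi,\theta^*)-Z(x,\phi+\psi,\theta^*),\qquad \mathcal D^0=Z(X,\phi,\theta_0)-Z(x,\phi,\theta_0),
\]
and note that $Z(x,\phi,\theta_0)=x$. Both differences vanish on $[-\delta,0)$. On the $k$th cell both equal $X_{t_{k-1}}-x_{t_{k-1}}+O(h\,\mathsf d_{k-1})$, by the Lipschitz property. Consequently
\begin{equation}\label{rec}
X_{t_k}-x_{t_k}=X_{t_{k-1}}-x_{t_{k-1}}+O(h\,\mathsf d_{k-1})+v_k+\int_{t_{k-1}}^{t_k}\big(\widetilde b_t\,\df t+\eps\sigma_t\,\df W_t\big).
\end{equation}
The hypothesis on the partial sums, Doob's inequality and the discrete Gronwall inequality give $\mathsf d_n=O_P(\eps)$.

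\emph{Step 3: comparison of the means and covariances.} We have $\sup|\psi|\le Ch$, so all four restarted solutions converge to $x$ uniformly in probability. By the mean value theorem, uniformly in $k$,
\[
\mathcal D_{t_k-}-\mathcal D^0_{t_k-}=\int_{t_{k-1}}^{t_k}\partial_zb([x]_t,\theta_0)\,[\mathcal D-\mathcal D^0]_t\,\df t+o_P(1)\,h\,\mathsf d_n=o_P(\eps h),
\]
because $\sup|\mathcal D-\mathcal D^0|\le Ch\,\mathsf d_n$. This means that
\[
\Phi_k(X,\phi+\psi,\theta^*)=\Phi_k(X,\phi,\theta_0)+v_k+o_P(\eps h).
\]
Also $\Xi_k(\beta^*)=\Xi_k(\beta_0)+\sqrt h\,\dot\Sigma_{t_k}[c]+o_P(\sqrt h)$, uniformly in $k$. By \eqref{gauss}, \eqref{onestep} and $n\zeta^2\to0$, the squared conditional Hellinger distances between $P_{\theta^*,\psi}$ and $Q[\overline v,\dot\Sigma[c]]$ sum to $o_P(1)$. Lemma \ref{l:chain} proves (i).

(ii) Under $Q_{0,G_0}$ the standardized innovations $\mathsf n_k$ are independent $N(0,\Id)$ vectors. The argument for \eqref{rec} gives $\max_k|y_k-x_{t_k}|=O_P(\eps)$. The factors with $t_k\le l\delta$ cancel from the likelihood ratio. For the others put $f_k=\Xi_k(\beta_0)^{-1/2}f(t_k)$ and $\widetilde G_k=\Xi_k(\beta_0)^{-1/2}G(t_k)\Xi_k(\beta_0)^{-1/2}$. The logarithm of the $k$th factor is
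\begin{multline*}
\sqrt h\Big\{f_k^\top\mathsf n_k+\tfrac12\big(\mathsf n_k^\top\widetilde G_k\mathsf n_k-\tr\widetilde G_k\big)\Big\}\\
-h\Big\{\tfrac12|f_k|^2+f_k^\top\widetilde G_k\mathsf n_k+\tfrac12|\widetilde G_k\mathsf n_k|^2-\tfrac14\tr\widetilde G_k^2\Big\}+O\big(h^{3/2}(1+|\mathsf n_k|^2)\big).
\end{multline*}
The first terms sum to $\Lambda_n(f,G)$, to which the martingale central limit theorem applies. The remaining terms sum to $-\frac12\mathcal V(f,G)+o_P(1)$.
\end{proof}

We now show that the defects on the first $m$ delay intervals can be prescribed exactly by changing the initial segment between the sampling times. The number $n\delta$ need not be an integer.

\begin{lemm}\label{l:control}
Assume {\upshape(A7)}. Let $1\le m\le M+1$ and $\overline k=\lfloor n(m\delta\wedge1)\rfloor$. There is a constant $C_0$ with the following property. Let $w=w_n\ge0$ satisfy $wn^m\to0$, and let $|\alpha^*-\alpha_0|\le nw$. For $1\le k\le\overline k$ let $v_k\in\R^d$ satisfy $|v_k|\le nw$ if $t_k\le(m-1)\delta$, and $|v_k|\le w$ otherwise. Then for large $n$ there is $\psi\in\Psi_n(C_0wn^{\gamma+m})$ such that $g=Z(x,\phi+\psi,\theta^*)-x$ satisfies
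\[
g_{t_k-}=v_k\quad(1\le k\le\overline k),\qquad |g_t|\le C_0w\quad\big((m-1)\delta\le t<1\big).
\]
\end{lemm}

\begin{proof}
If $w=0$, take $\psi=0$. Let $w>0$. The function $g$ is characterized by three conditions: $g=\psi$ on $[-\delta,0)$; $g=0$ at the left end of each cell; and within each cell
\begin{equation}\label{gode}
\dot g_t=F(t,g_t,g_{t-\delta}),\qquad F(t,z_1,z_2)=b\big([x]_t+(z_1,z_2),\theta^*\big)-b([x]_t,\theta_0).
\end{equation}
Note that $|F(t,z_1,z_2)|\le C(|z_1|+|z_2|+nw)$. We construct $g$ and $\psi$ together.

\emph{Step 1: intervals on which to act.} Let $\eta=\delta/\lceil Ln\delta\rceil$ for a constant $L$, so that $\eta\asymp h$. Call the intervals $[i\eta,(i+1)\eta]$, $i\in\mathbb Z$, \emph{tiles}. A tile is \emph{free} if none of its translates by integer multiples of $\delta$ contains a sampling time. The family of free tiles is $\delta$-periodic.

The closure of a cell contains at least $L-1$ tiles. At most $2/\delta+3$ of its translates meet $[-\delta,1]$. Each translate contains at most two sampling times, and each of these lies in at most two tiles. So for $L$ large, depending only on $\delta$, every cell contains a free tile.

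Remove the interiors of the free tiles from $[0,t_{\overline k}]$, and call the remaining components \emph{gaps}. A gap may be a single point. It has length at most $2h$ and contains at most one sampling time. We set $\psi=0$ outside the interiors of the free tiles.

\emph{Step 2: the gaps.} Define $g$ on the gaps from left to right. If $t$ lies in a gap, then $t-\delta$ lies in an earlier gap or in the set where we have put $\psi=0$. Thus \eqref{gode} is an ordinary differential equation on the gap. If the gap contains $t_k$, solve it forward from $g_{t_k}=0$ and backward from $g_{t_k-}=v_k$. Otherwise solve it forward from the value $0$ at the left end.

Let $S$ be the supremum of $|g|$ over all gaps. Gronwall's inequality gives $|g_t|\le C(w+hS+|v_k|\one_{\{t<t_k\}})$, where the last term is present only if the gap contains $t_k$. Hence, on the gaps,
\begin{equation}\label{gaps}
|g_t|\le Cnw,\qquad\text{and}\qquad |g_t|\le Cw\ \text{ if }t\ge(m-1)\delta .
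\end{equation}

\emph{Step 3: the free tiles.} Let $[s_0,s_0+\eta]$ be a free tile in $[-\delta,0]$. Its translates by $i\delta$ lie in $[0,t_{\overline k}]$ for $1\le i\le m'$, where $m'\le m$, and the other translates do not meet $[0,t_{\overline k}]$. If $m'=0$, put $\psi=0$ on the tile. Otherwise Step 2 has assigned values of $g$ at both ends of these $m'$ translates. We must choose $\psi$ on the tile so that \eqref{gode} joins these values. Rescale by
\[
g_{s_0+i\delta+\eta s}=w\eta^{i-m}G_i(s),\qquad s\in[0,1],\quad 0\le i\le m' .
\]
By \eqref{gaps}, the prescribed values $G_i(0)$ and $G_i(1)$ are bounded by a constant. Fix a smooth $\chi$ with compact support in $(0,1)$ and $\int\chi=1$, and try
\[
G_0=\sum_{j=1}^{m'}\mathbf c_j\,\chi^{(j-1)},\qquad \mathbf c=(\mathbf c_1,\dots,\mathbf c_{m'})\in\R^{dm'} .
\]
With $t=s_0+i\delta+\eta s$, equation \eqref{gode} becomes
\[
G_i'=w^{-1}\eta^{m-i+1}F\big(t,\,w\eta^{i-m}G_i,\,w\eta^{i-1-m}G_{i-1}\big),\qquad 1\le i\le m' .
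\]
Solve these equations successively from the prescribed $G_i(0)$. Since $|G_i'|\le C(\eta|G_i|+|G_{i-1}|+1)$, the $G_i$ are bounded for bounded $\mathbf c$. Since $w\eta^{-m}\to0$ and $\partial_zb$ is continuous,
\[
G_i'=A_{s_0+i\delta}\,G_{i-1}+w^{-1}\eta^{m-i+1}F(t,0,0)+o(1),
\]
uniformly in the tile and for bounded $\mathbf c$. The middle term is bounded and does not depend on $\mathbf c$. Repeated integration gives
\[
(G_i(1))_{1\le i\le m'}=\mathcal A\mathbf c+\mathbf z+\mathbf e(\mathbf c).
\]
Here $\mathbf z$ is bounded and independent of $\mathbf c$, the map $\mathbf e$ is continuous and tends to $0$ uniformly on bounded sets, and $\mathcal A$ has the blocks
\[
\mathcal A_{ij}=A_{s_0+i\delta}\cdots A_{s_0+\delta}\int_0^1\frac{(1-s)^{i-1}}{(i-1)!}\,\chi^{(j-1)}(s)\,\df s .
\]
The integral is $0$ for $j>i$ and $1$ for $j=i$. By (A7), $\mathcal A$ is invertible with uniformly bounded inverse.

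Let $\mathbf y$ be the vector of prescribed end values, and fix a constant $R\ge1+|\mathcal A^{-1}(\mathbf y-\mathbf z)|$. For large $n$, the map $\mathbf c\mapsto\mathcal A^{-1}(\mathbf y-\mathbf z-\mathbf e(\mathbf c))$ sends the closed ball of radius $R$ into itself. By Brouwer's theorem it has a fixed point, and for this $\mathbf c$ all end values are met exactly.

\emph{Step 4: bounds.} The resulting $g$ solves \eqref{gode} on each of the first $\overline k$ cells, starting from $0$ and ending at $v_k$. The function $\psi$ is a sum of smooth bumps with disjoint supports, and $\sup|\psi^{(i)}|\le C_iwn^{m+i}$ for each $i$. By interpolation, $\|\psi\|_{C^\gamma}\le Cwn^{\gamma+m}$. It vanishes at the sampling times, since no free tile contains one.

By \eqref{gaps} and the scaling, $|g|\le Cw$ on $[(m-1)\delta,t_{\overline k})$ and $|g|\le Cnw$ on $[(m-2)\delta,t_{\overline k})$. If $\overline k<n$, continue $g$ by \eqref{gode} with restarts. The supremum $S'$ of $|g|$ on $[t_{\overline k},1)$ satisfies $S'\le Ch(S'+nw)$, so $S'\le Cw$.
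\end{proof}

A change of variance can be hidden by random changes of the mean. This moment matching idea, and the exponent $1/4$ that it produces, are known from variance estimation in regression \cite{wbcl}.

\begin{lemm}\label{l:mix}
Let $0\le l\le m\le M+1$ and fix $u=(a,c)$. If $l=0$, let $\lambda=0$. Otherwise let $\sup_t|\dot\Sigma_t[c]|\le\lambda=\lambda_n\le\log n$ for large $n$. Put $Q_u=Q_{f,G}$, where
\[
f(t)=\one_{\{t>m\delta\}}\dot b_ta,\qquad G(t)=\one_{\{t\le l\delta\}}\lambda\Id+\one_{\{t>l\delta\}}\dot\Sigma_t[c].
\]
If $m\ge1$, assume {\upshape(A7)} and, for large $n$,
\begin{equation}\label{wcond}
C_0wn^{\gamma+m}\le\varrho,\qquad\text{where}\quad w=|a|\eps h+\sqrt{2d\lambda}\;\eps h^{3/4+\min(m-l,1)} .
\end{equation}
Then there are finitely supported probability measures $\pi_n$ on $\Psi_n(\varrho)$ such that
\[
\Big\|\int P_{\theta_u,\psi}\,\pi_n(\df\psi)-Q_u\Big\|\to0 .
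\]
\end{lemm}

\begin{proof}
If $m=0$, take $\psi=0$. Then $Z(x,\phi,\theta_u)-x=O(\eps h)$, so the defects are $\eps h\,\dot b_{t_k}a+o(\eps h)$. Lemma \ref{l:gauss}(i) gives the result.

Let $m\ge1$. Take independent vectors $\omega_k$, uniform on $\{-1,1\}^d$, and put
\[
v_k=\eps\sqrt h\,B_k^{1/2}\omega_k,\qquad B_k=\sqrt h\big(\lambda\Id-\dot\Sigma_{t_k}[c]\big)\qquad(t_k\le l\delta).
\]
Put $v_k=0$ for the other $k\le\overline k$. Since $|v_k|\le\sqrt{2d\lambda}\,\eps h^{3/4}$, Lemma \ref{l:control} provides $\psi(\omega)\in\Psi_n(\varrho)$ with these defects at $\theta^*=\theta_u$. Let $\pi_n$ be its law. Lemmas \ref{l:gauss} and \ref{l:control} concern arbitrary sequences, so they apply uniformly in $\omega$.

If $\overline k<n$, the defect with index $\overline k+1$ is $O(w)$. By \eqref{gode}, those with $k\ge\overline k+2$ equal $\eps h\,\dot b_{t_k}a+O(hw)+o(\eps h)$. Let $\overline v_k=v_k$ for $k\le\overline k$, and $\overline v_k=\eps h\,\dot b_{t_k}a$ otherwise. Since $w=o(\eps\sqrt h)$, we have $\sum_k|v_k-\overline v_k|^2=o(\eps^2h)$ and $\sum_{k>\overline k}|v_k|=O(\eps)$. By Doob's inequality,
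\[
E\max_{j\le\overline k}\Big|\sum_{k\le j}v_k\Big|^2\le C\lambda\eps^2\sqrt h=o(\eps^2).
\]
So Lemma \ref{l:gauss}(i) applies on a set of $\omega$ whose probability tends to one. The mixture in the statement is therefore within $o(1)$ of the average $\overline Q$ of $Q[\overline v(\omega),\dot\Sigma[c]]$ over $\omega$.

In this average, $\omega_k$ is independent of $y_1,\dots,y_{k-1}$. The conditional laws of $y_k$ under $\overline Q$ and $Q_u$ therefore agree when $t_k>l\delta$. When $t_k\le l\delta$, a common affine map turns them into the laws of $\mathsf n+\Gamma\omega_k$ and $\mathsf n+\Gamma\mathsf n'$. Here $\mathsf n$ and $\mathsf n'$ are independent standard normal vectors, and $|\Gamma|^2\le C\lambda\sqrt h$.

Let $p_1$ and $p_2$ be the densities of these two laws with respect to $N(0,\Id)$. Then
\[
\int p_ip_j\,\df N(0,\Id)=E\exp(\upsilon_i^\top\Gamma^\top\Gamma\upsilon_j'),
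\]
where $\upsilon_i$ and $\upsilon_j'$ are independent, uniform on $\{-1,1\}^d$ for the index $1$ and standard normal for the index $2$. These two distributions have the same moments up to order three. Expanding the exponential gives $\int(p_1-p_2)^2\,\df N(0,\Id)\le C|\Gamma|^8$. Also $p_2\ge\det(\Id+\Gamma\Gamma^\top)^{-1/2}\ge1/2$ for large $n$. So each squared Hellinger distance is at most $C\lambda^4h^2$, and Lemma \ref{l:chain} gives $\|\overline Q-Q_u\|\to0$.
\end{proof}

We can now prove the theorems.

\begin{proof}[\bf Proof of Theorem \ref{t:rate}]
(i) By the definition of $\widetilde\theta$, Lemma \ref{l:res} and Lemma \ref{l:theta}(ii),
\[
\|D(\widetilde\theta)\|^2\le2\sum_{k\in K_m}\rho_k(\theta^*)^\top D_k(\widetilde\theta)
\le O_P(1)\,\eps^{-1}|\Pi(\widetilde\theta-\theta^*)|+O_P\big(\sqrt n(\tau_m+\zeta)\big)\|D(\widetilde\theta)\| .
\]
Lemma \ref{l:theta}(iii) gives first $\|D(\widetilde\theta)\|=O_P(1+\sqrt n\,\tau_m)$, and then $\Pi(\widetilde\theta-\theta^*)=O_P(\eps+h^{\gamma+m})$.

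(ii) Apply Lemma \ref{l:vol} with $\overline\theta=\widetilde\theta$ on all of $K_l$. By \eqref{Vglob}, $\check c=\sqrt n(\check\beta-\beta^*)$ is $O_P(1)$. Comparing the values of \eqref{Vloc} at $\check c$ and at $I_{\sigma,l}^{-1}S_\sigma$ gives $\check c=I_{\sigma,l}^{-1}S_\sigma+o_P(1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:an}]
Put $\kappa=\eps+\sqrt h$ in case (a) and $\kappa=\eps$ in case (b). In both cases
\begin{equation}\label{kappa}
\eps^{-1}\kappa(\kappa+\sqrt h)\to0 .
\end{equation}
In this proof let
\[
u=J^{1/2}\Delta,\qquad \nu=\kappa^{-1}|\Pi\Delta|+\sqrt n|\beta-\beta^*|,\qquad \overline\nu=\|D(\theta)\|+\sqrt n|\beta-\beta^*| .
\]
By (A5) and (A6), $\nu\le C|u|$; in case (a) this uses that $\mathcal I_0+\diag(0,I_{\sigma,0})$ is positive definite. For the same reason $|\Pi(\theta^*-\theta_0)|\le C\kappa$. By Lemma \ref{l:theta}(iii), with probability tending to one, $\nu\le C\overline\nu$ for all $\theta$.

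Put $G_t=\eps^{-1}\dot b_tJ^{-1/2}$. The definition of $J$ shows that $G$ is bounded in $L^2[m\delta,1]$. Its entries lie in a fixed finite-dimensional space of continuous functions, so $G$ is uniformly bounded and equicontinuous on $[m\delta,1]$.

We decompose $U(\theta)=V(\beta)+\mathcal T(\theta)$, where
\[
\mathcal T(\theta)=\sum_{k\in K_m}D_k(\theta)^\top\Xi_k(\beta)^{-1}D_k(\theta)-2\sum_{k\in K_m}\rho_k(\theta^*)^\top\Xi_k(\beta)^{-1}D_k(\theta).
\]
Here $V$ is the function of Lemma \ref{l:vol}, with $\overline\theta=\widetilde\theta$ on $K_l\setminus K_m$. That lemma applies by Theorem \ref{t:rate}(i) in case (b), and in case (a) this set is empty.

\emph{Step 1: expansions.} By Taylor's formula,
\[
\big|b(Y_k,\theta)-b(Y_k,\theta^*)-\dot b_{t_{k-1}}\Delta\big|\le C|\Pi\Delta|\big(|\Pi\Delta|+\kappa+|Y_k-[x]_{t_{k-1}}|\big).
\]
Together with Lemma \ref{l:theta}(i), \eqref{Yk} and \eqref{kappa}, this gives
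\begin{equation}\label{Dlin}
\Big(\sum_{k\in K_m}\big|D_k(\theta)-\sqrt h\,G_{t_{k-1}}u\big|^2\Big)^{1/2}=o_P(1)(\nu+\nu^2).
\end{equation}
We have $|u|^2\le C\int_{m\delta}^1|G_tu|^2\,\df t+Cn|\beta-\beta^*|^2$, and the integral differs from its Riemann sum by $o(|u|^2)$. Hence
\begin{equation}\label{ubound}
|u|\le C\overline\nu+o_P(1)(\nu+\nu^2).
\end{equation}

Put $S_b=\sqrt h\sum_{k\in K_m}G_{t_{k-1}}^\top\Xi_k(\beta^*)^{-1}\xi_k$, which is $O_P(1)$. We claim that
\begin{equation}\label{cross}
\sum_{k\in K_m}\rho_k(\theta^*)^\top\Xi_k(\beta)^{-1}D_k(\theta)=u^\top S_b+o_P(1)(\overline\nu+\nu+\nu^2).
\end{equation}
Replacing $\rho_k(\theta^*)$ by $\xi_k$ costs $O_P(\sqrt n(\tau_m+\zeta))\,\overline\nu=o_P(1)\overline\nu$, by Lemma \ref{l:res}. By Lemma \ref{l:theta}(ii) with $\Gamma=\Xi^{-1}$ and by \eqref{kappa}, the resulting sum is $\eps^{-1}\mathcal M(\theta^*,\beta^*)\Pi\Delta+o_P(1)(\nu+\nu^2)$. Finally, replacing $\partial_\theta b(Y_k,\theta^*)$ by $\dot b_{t_{k-1}}$ changes $\mathcal M(\theta^*,\beta^*)$ by a martingale of norm $O(\kappa+h)$. This costs $o_P(1)\nu$, and \eqref{cross} follows.

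\emph{Step 2: tightness.} Combine \eqref{Vglob}, \eqref{ubound}, \eqref{cross} and $\nu\le C\overline\nu$. With probability tending to one, for all $\theta$,
\[
U(\theta)-U(\theta^*)\ge\big(C^{-1}-o_P(1)\big)\overline\nu^2-O_P(1)\,\overline\nu .
\]
Thus $\overline\nu=O_P(1)$ at $\widehat\theta$. By \eqref{ubound}, $\widehat u=J^{1/2}(\widehat\theta-\theta^*)$ is $O_P(1)$.

\emph{Step 3: the limit.} For bounded $u$, $\nu$ is bounded, and $\overline\nu=O_P(1)$ by \eqref{Dlin}. So \eqref{Vloc}, \eqref{Dlin} and \eqref{cross} give, uniformly for bounded $u$,
\[
U(\theta)-U(\theta^*)=|u|^2-2u^\top S+o_P(1),\qquad S=S_b+\sqrt n\,J^{-1/2}\binom{0}{S_\sigma}.
\]
The matrix multiplying $S_\sigma$ is bounded, because $\sqrt n|\beta-\beta^*|\le C|u|$. The summands of $S_b$ and $S_\sigma$ are conditionally uncorrelated, being odd and even in $\xi_k$. By the definition of $J$, the conditional covariances of the summands of $S$ add up to $\Id+o_P(1)$. Their fourth moments are $O(h^2)$. Hence $S\xrightarrow{d}N(0,\Id)$.

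With probability tending to one, $\theta^*+J^{-1/2}S\in\Theta$. Comparing $\widehat\theta$ with this point gives $|\widehat u-S|^2=o_P(1)$, which proves the first assertion. In the two cases listed before \eqref{clt} we have $\mathcal R_n^{-1}J\mathcal R_n^{-1}\to\diag(I_{b,m},I_{\sigma,l})$, and \eqref{clt} follows.

Finally, consider the Euler predictor in case (a). Replace $[Z]_t$ and $[Z^\theta]_t$ by $Y_k$ on the $k$th cell. Then \eqref{forget} with $\gamma=1$ and $j=0$ is the first bound in \eqref{Yk}, and Lemma \ref{l:theta}(i) holds with $\zeta_k=0$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:sharp}]
Sufficiency follows from Theorem \ref{t:an} for $\alpha$ and from Theorem \ref{t:rate}(ii) for $\beta$, with $m=l=j$ and the interpolation of Remark \ref{r:ass}.

For necessity, put $\mathsf t(s)=P(|N(0,1)|\le\sqrt s/2)$, which is strictly increasing in $s\ge0$. Lemma \ref{l:gauss}(ii) and the formula $\|P-Q\|=E_P(1-\df Q/\df P)^+$ give
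\begin{equation}\label{tv}
\|Q_{f,G_0+G}-Q_{0,G_0}\|\to\mathsf t\big(\mathcal V(f,G)\big).
\end{equation}
Suppose that $I$ is attainable for $\alpha$, with radius $\varrho$. The convergence holds for every sequence $\psi_n$, so it is uniform over $\Psi_n(\varrho)$ and also holds under mixtures. Let $\overline P_0$ and $\overline P_u$ be any mixtures of $P_{\theta_0,\psi}$ and of $P_{\theta_u,\psi}$ over $\Psi_n(\varrho)$. Considering the event $\{\eps^{-1}a^\top I(T_n-\alpha_0)>a^\top Ia/2\}$, we find
\begin{equation}\label{test}
\liminf_n\|\overline P_u-\overline P_0\|\ge\mathsf t(a^\top Ia).
\end{equation}
The same holds for $\beta$ with $c^\top Ic$. In each part we suppose that the stated sequence is bounded along a subsequence, and contradict \eqref{test} along it.

(i) Put $f(t)=\dot b_ta+A_tH(g_{t-\cdot})$. By \eqref{nonorth}, we can choose $a$ and replace $g$ by a multiple so that $\mathcal V(f,0)<a^\top I_{b,0}\,a$. Let
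\[
\psi(t)=\eps\,g(t)\big(1-\cos2\pi nt\big).
\]
This function vanishes at the sampling times, and $\|\psi\|_{C^\gamma}=O(\eps n^\gamma)=O(1)$. Multiplying $a$ and $g$ by a common small constant preserves the strict inequality and ensures that $\psi\in\Psi_n(\varrho)$.

Let $u=(a,0)$. On $[0,1)$ we have $Z(x,\phi+\psi,\theta_u)-x=O(\eps h)$. The factor $1-\cos2\pi nt$ has mean one on every interval of length $h$. By Taylor's formula and Fubini's theorem, the defects are
\[
v_k=\int_{t_{k-1}}^{t_k}\big\{\eps\,\dot b_ta+A_tH(\psi_{t-\cdot})\big\}\,\df t+o(\eps h)=\eps hf(t_k)+o(\eps h),
\]
uniformly in $k$. By Lemma \ref{l:gauss}(i) and \eqref{tv}, $\|P_{\theta_u,\psi}-P_{\theta_0,0}\|\to\mathsf t(\mathcal V(f,0))$. This contradicts \eqref{test}.

(ii) Choose $a$ with $a^\top I_{b,j+1}a<a^\top I_{b,j}a$. Apply Lemma \ref{l:mix} with $m=j+1$ and $l=0$, for $u=0$ and $u=(a,0)$. Here $wn^{\gamma+m}\le|a|\eps n^{\gamma+j}$, so \eqref{wcond} holds if $a$ is small. By \eqref{tv}, the distance between the two mixtures tends to $\mathsf t(a^\top I_{b,j+1}a)$. This contradicts \eqref{test}.

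(iii) Take $m=l=j+1$ and $a=0$. Then $wn^{\gamma+m}=\sqrt{2d\lambda}\,\eps n^{\gamma+j+1/4}$, so \eqref{wcond} holds for a small constant $\lambda>0$. Choose $c$ with $\sup_t|\dot\Sigma_t[c]|\le\lambda$ and $c^\top I_{\sigma,j+1}c<c^\top I_{\sigma,j}c$. Apply Lemma \ref{l:mix} with this $\lambda$, for $u=0$ and $u=(0,c)$. The distance between the two mixtures tends to $\mathsf t(c^\top I_{\sigma,j+1}c)$, again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:lam}]
(i) We use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vw}. Suppose that laws $Q_u$, $u\in\R^{p+q}$, satisfy $\log(\df Q_u/\df Q_0)=u^\top\Lambda_n-\frac12u^\top Iu+o_P(1)$ under $Q_0$, with $\Lambda_n\xrightarrow{d}N(0,I)$ and $I$ positive definite. Then, for all statistics $T_n'$ and every loss $\ell$,
\[
\sup_{F\text{ finite}}\ \liminf_n\ \max_{u\in F}E_{Q_u}\ell(T_n'-u)\ge\int\ell\,\df N(0,I^{-1}).
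\]

If $l\ge1$, choose $\lambda_n\to\infty$ so slowly that $\lambda_n\le\log n$ and $\sqrt{\lambda_n}\,\eps n^{\gamma+l-3/4}\to0$. For every fixed $u$, the hypotheses of Lemma \ref{l:mix} then hold for large $n$, because $wn^{\gamma+m}\to0$ when $m\ge1$. By Lemma \ref{l:gauss}(ii), the laws $Q_u$ have the required expansion with $I=\diag(I_{b,m},I_{\sigma,l})$. Take $T_n'=\mathcal R_n(T_n-\theta_0)$. Since $\ell$ is bounded, Lemma \ref{l:mix} gives
\[
E_{Q_u}\ell(T_n'-u)\le\sup_{\psi\in\Psi_n(\varrho)}E_{\theta_u,\psi}\,\ell\big(\mathcal R_n(T_n-\theta_u)\big)+o(1).
\]
This proves the inequality. Under \eqref{bal}, the convergence \eqref{clt} holds along all bounded sequences $u_n$ and all $\psi_n\in\Psi_n(\varrho)$. Hence $\widehat\theta$ gives equality.

(ii) Consider first those $n$ for which $\eps\le n^{-\gamma-M}$. Put $c_1=\min(1,\varrho/C_0)$, choose $\alpha^*$ with $|\alpha^*-\alpha_0|=c_1n^{-\gamma-M}$, and let $\beta^*=\beta_0$. Apply Lemma \ref{l:control} with $m=M+1$, $w=c_1n^{-\gamma-M-1}$ and $v_k=0$. Here $\overline k=n$, so we obtain $\psi\in\Psi_n(\varrho)$ for which every defect vanishes. By Lemma \ref{l:gauss}(i), both $P_{\theta^*,\psi}$ and $P_{\theta_0,0}$ are within $o(1)$ of $Q_{0,0}$, however small $\eps$ is.

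For the remaining $n$, take $\alpha^*=\alpha_0+\eps a$ with $|a|=1$, $\beta^*=\beta_0$ and $\psi=0$. By the case $m=0$ of Lemma \ref{l:mix} and \eqref{tv}, the distance from $P_{\theta^*,0}$ to $P_{\theta_0,0}$ tends to $\mathsf t(a^\top I_{b,0}a)<1$.

In both cases $|\alpha^*-\alpha_0|\ge c_1s_n/2$, and the distance between the two laws stays away from $1$. The two probabilities of an error of at least $c_1s_n/4$ add up to at least $1$ minus this distance. This proves (ii).

(iii) Apply Lemma \ref{l:mix} with $m=l=M+1$ and a large constant $\lambda$, for $u=0$ and for $u=(0,c)$ with $|c|=2R$. Condition \eqref{wcond} holds because $\eps n^{\gamma+M+1/4}\to0$. Since $l\delta\ge1$, we have $Q_u=Q_0$. So the distance between the two mixtures tends to $0$, and the two probabilities of an error of at least $R/\sqrt n$ add up to at least $1-o(1)$.
\end{proof}

\end{document}
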